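# Near-optimal selection among all generalized Nash equilibria in linearly coupled aggregative games, for most tariffs and capacities

Claude

*Autonomous unpublished manuscript*

***Abstract*— Scalable methods for optimal equilibrium selection search among variational equilibria, although a game with shared constraints typically has a continuum of other generalized Nash equilibria. We optimize over all of them, in linearly coupled aggregative games with strongly convex costs, bounded multipliers, and a selection function that is a Lipschitz function of population averages. For fixed dimensions, we give a semi-decentralized algorithm whose work is linear in the number of agents and polynomial in $1/\varepsilon$ and in the regularity constants, followed by one variational equilibrium computation. We assume either smooth costs with box constraints on each agent's resource use, or a large population that reacts to prices. The algorithm always returns an exact equilibrium and a lower bound on the optimal value. Their gap is at most $\varepsilon$ for all tariffs and capacities outside a set of measure $\varepsilon$. In the worst case, by contrast, approximating the optimal value is NP-hard already with two resources.**

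## I. Introduction

In an aggregative game, the cost of each agent depends on its own decision and on the average decision of the population. When the agents also draw on shared resources, such as network capacity, the natural solution concept is the generalized Nash equilibrium (GNE) [3]. Most algorithms compute a variational GNE (v-GNE), in which all agents attach the same multiplier to each shared constraint. In monotone games this can be done in a semi-decentralized way, that is, through local computations coordinated by an aggregator [2].

Benenati, Ananduta and Grammatico [1] asked for an equilibrium that is optimal for a system-level objective, and studied this question over the convex set of v-GNEs of a linearly coupled game. Later work covers general monotone games [4] and provides convergence rates [5], [6], again over variational solutions. This restriction can remove all freedom of choice. In a strongly monotone game the v-GNE is unique, while the GNEs that saturate a shared constraint typically form a continuum [3], [7]. They divide the resources in different ways, which matters, for example, for fairness [8].

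The set of all GNEs is in general nonconvex. It can be parametrized by assigning a personal multiplier to each agent [9]; see also [10]. There are methods that enumerate it for linear games [11], select a point by path following [12], or search it by mixed-integer programming [13], [14]. We are not aware of a method that optimizes over this set with an effort polynomial in the number of agents.

Without shared constraints, approximate equilibria of aggregative games can be computed and selected by discretizing the aggregate [15], [16]. However, an approximate equilibrium need not be close to an exact one [17]. Shared constraints make this problem severe: an arbitrarily small amount of unused capacity can destroy an equilibrium and leave no other nearby (Section IV).

We show that this obstruction is real but rare. With two resources and quadratic costs, it is NP-hard to approximate the optimal value (Theorem 2). Nevertheless, under the assumptions of Section II and for fixed dimensions, an exact and globally $\varepsilon$-optimal GNE can be found and certified for all tariffs and capacities outside a set of measure $\varepsilon$ (Theorem 1). The work is linear in the number of agents, apart from one final v-GNE computation. The selection function may be nonconvex.

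The algorithm first lists approximate equilibria. This part combines known ideas: personal multipliers [9], a grid on the aggregate [15], [16], and list trimming [18]. The new part is the passage to exact equilibria. We modify each listed profile so that one common price correction clears the market for a whole cone of capacities, and we prove that these cones miss only a small set. The viewpoint is that of generic regularity [19] and smoothed analysis [20], but only the tariff and capacity vectors are varied, however many agents there are.

*Notation:* We write $\operatorname{avg}_i$ for the mean over the $N$ agents. For a profile $\boldsymbol x=\operatorname{col}(x_1,\dots,x_N)$, we set $|\boldsymbol x|:=\operatorname{avg}_i\|x_i\|$. For $C\succeq0$, $\|v\|_C^2:=\langle Cv,v\rangle$. Given $S\subseteq\{1,\dots,m\}$ with complement $S^c$, we identify $\mathbb R^S$ with the vectors of $\mathbb R^m$ that vanish outside $S$. The projections of $v$ and of the all-ones vector onto $\mathbb R^S$ are $v_S$ and $\mathbf 1_S$. An $\eta$-net of a set is a finite subset within distance $\eta$ of each of its points.

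## II. Optimal selection problem over all generalized Nash equilibria

Each agent $i\in\{1,\dots,N\}$ chooses $x_i\in\mathcal X_i\subset\mathbb R^d$ and uses the amounts $A_ix_i\in\mathbb R^m$ of $m\ge1$ resources. Let $\boldsymbol{\mathcal X}:=\prod_i\mathcal X_i$ and
$$\sigma(\boldsymbol x):=\operatorname{avg}_i x_i,\qquad y(\boldsymbol x):=\operatorname{avg}_i A_ix_i .$$
The game is
$$\forall i:\quad \min_{x_i\in\mathcal X_i}\ J_i(\boldsymbol x):=\ell_i(x_i)+\langle C\sigma(\boldsymbol x),x_i\rangle+\langle\pi,A_ix_i\rangle\quad\text{s.t. } y(\boldsymbol x)\le b. \tag{1}$$
This is the aggregative game of [1, Eq. (4)], with a common linear charge written separately. We call $\pi$ the *tariff* and $b$ the *capacity* (per agent). The pair $(\pi,b)$ ranges over a set $\mathcal P\subset\mathbb R^{2m}$.

**Definition 1.** *A profile $\boldsymbol x\in\boldsymbol{\mathcal X}$ with $y(\boldsymbol x)\le b$ is a GNE if each $x_i$ solves its problem in (1) when the other decisions are fixed. Its active set is $\{j\mid y_j(\boldsymbol x)=b_j\}$. The set of all GNEs is $\mathcal E(\pi,b)$.*

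Given $f_i:\mathcal X_i\to\mathbb R^k$ and a real function $\psi$, the selection problem is
$$\phi^\star(\pi,b):=\min_{\boldsymbol x\in\mathcal E(\pi,b)}\phi(\boldsymbol x),\qquad \phi(\boldsymbol x):=\psi\big(\operatorname{avg}_i f_i(x_i)\big). \tag{2}$$
This form includes the social cost, the variance of the agents' costs, and the mean squared distance from reference decisions.

**Assumption 1.** *We have $C=C^\top\succeq0$, each $\mathcal X_i$ is nonempty, compact and convex, and each $\ell_i:\mathbb R^d\to\mathbb R$ is convex. For some $L\ge2$:*

*(i) $g_i:=\ell_i+\frac1{2N}\|\cdot\|_C^2$ is $\frac1L$-strongly convex on $\mathcal X_i$;*

*(ii) $\|C\|$, $\|A_i\|$ and the norms of all points of $\mathcal X_i$ and $\mathcal P$ are at most $L$;*

*(iii) $f_i$ on $\mathcal X_i$, and $\psi$ on the ball of radius $L$, are $L$-Lipschitz and bounded in norm by $L$.*

The *response* of agent $i$ to a trial aggregate $\varsigma\in\mathbb R^d$ and a price $\lambda\in\mathbb R^m$ is
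$$r_i(\varsigma,\lambda):=\operatorname*{argmin}_{\xi\in\mathcal X_i}\ g_i(\xi)+\langle C\varsigma+A_i^\top\lambda,\xi\rangle .$$
Let $P(\boldsymbol x):=\operatorname{avg}_i g_i(x_i)+\frac12\|\sigma(\boldsymbol x)\|_C^2$. For personal prices $\boldsymbol\theta=(\theta_i)_i\in(\mathbb R^m)^N$, define
$$\boldsymbol x(\boldsymbol\theta):=\operatorname*{argmin}_{\boldsymbol x\in\boldsymbol{\mathcal X}}\ P(\boldsymbol x)+\operatorname{avg}_i\langle\theta_i,A_ix_i\rangle. \tag{3}$$
By the optimality conditions, this is the unique profile with $x_i=r_i(\sigma(\boldsymbol x),\theta_i)$ for all $i$.

The function $N(P+\langle\pi,y\rangle)$ is an exact potential of the game. Its minimizer subject to $y(\boldsymbol x)\le b$ is the unique v-GNE, and it belongs to $\mathcal E(\pi,b)$. In other equilibria, the agents add different multipliers to the tariff of the saturated resources. Accordingly, let
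$$\Lambda_S(\pi):=\{\lambda\in\mathbb R^m\mid \pi_j\le\lambda_j\le L\text{ for }j\in S,\ \ \lambda_j=\pi_j\text{ for }j\notin S\}.$$

**Assumption 2.** *For each $(\pi,b)\in\mathcal P$, Slater's condition holds, and every GNE with active set $S$ equals $\boldsymbol x(\boldsymbol\theta)$ for some $\boldsymbol\theta\in\Lambda_S(\pi)^N$.*

The second requirement says that the agents' problems have bounded Karush–Kuhn–Tucker multipliers. It holds for a sufficiently large $L$ whenever the sets $\mathcal X_i$ are polytopes.

We say that a profile $\boldsymbol x$ *fits $(S,b)$ within $\eta$* if
$$\|y_S(\boldsymbol x)-b_S\|\le\eta\qquad\text{and}\qquad y_j(\boldsymbol x)\le b_j+\eta\quad\text{for } j\notin S.$$

**Assumption 3.** *One of the following holds.*

*(A) (Smooth costs and boxes.) For all $i$, $A_i=[I_m\ \ 0]$ and $\mathcal X_i=[\underline x_i,\overline x_i]\times\mathcal Z_i$, where the first factor is a box in $\mathbb R^m$. Each $g_i$ is differentiable with $L$-Lipschitz gradient on $\mathcal X_i$. Moreover, $b\ge\operatorname{avg}_i\underline x_i+\frac1L\mathbf 1$ for all $(\pi,b)\in\mathcal P$.*

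*(B) (Elastic population.) Let $(\pi,b)\in\mathcal P$ and $\boldsymbol\theta\in\Lambda_S(\pi)^N$, and let $\boldsymbol x=\boldsymbol x(\boldsymbol\theta)$ fit $(S,b)$ within $1/L$. Then, for each unit vector $u\in\mathbb R^S$, at least $N/L$ agents $i$ admit prices $\lambda,\lambda'\in\Lambda_S(\pi)$, with $\lambda'-\lambda$ parallel to $u$, such that*
$$\|r_i(\sigma(\boldsymbol x),\lambda')-r_i(\sigma(\boldsymbol x),\lambda)\|\ge1/L.$$

Case (B) allows nonsmooth costs and general $\mathcal X_i$ and $A_i$. It excludes directions of price change that almost everybody ignores at all price levels. For instance, suppose that for each resource a fixed fraction of the agents uses only that resource, and gives up a fixed amount when its price rises by a fixed increment above the tariff. Then (B) holds for a suitable $L$, whatever the other agents are.

From now on, a *constant* is a number between $L^{-c}$ and $L^{c}$, where $c$ depends only on $d,m,k$. The symbol $O(\cdot)$ hides such constants.

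## III. Optimal equilibrium selection algorithm

In the algorithm, the agents evaluate their own responses and report them. The aggregator combines the reports and assigns personal prices, after which the agents solve one v-GNE problem.

### A. Semi-decentralized selection among all equilibria

Given $\varepsilon\in(0,1)$, we set
$$s:=\varepsilon^2/c_2,\qquad\delta:=s^{5m+4},\qquad t_0:=6\delta/s^2,\qquad t_1:=s^{3m+1}, \tag{4}$$
where $c_2$ is a sufficiently large constant. The constant $c_1$ below is that of Lemma 4. The subroutines are derived in Section III-B.

---

**Algorithm 1** Selection among all GNEs, for given $(\pi,b)$

1. **Catalogues.** For each $S$, use Lemma 2 to build catalogues $\mathcal C_S$ for $\Lambda_S(\pi)$ and $\mathcal C_S^+$ for $\Lambda_S(\pi+s\mathbf 1_S)$.

2. **Lower bound.** Let $\phi_{\rm low}$ be the minimum of $\phi(\boldsymbol z)-\delta$ over all $S$ and all $\boldsymbol z\in\mathcal C_S$ that fit $(S,b)$ within $\delta$.

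3. **Preparation.** Apply Lemma 4 to each $\boldsymbol z\in\mathcal C_S^+$. Each accepted entry receives a direction $v$ and prices $\boldsymbol\theta^t$, $t\in[t_0,t_1]$.

4. **Choice.** Minimize $\phi(\boldsymbol z)$ over all $S$, accepted $\boldsymbol z\in\mathcal C_S^+$ and $t\in[t_0,t_1]$ such that
$$\|b_S-y_S(\boldsymbol z)-tv\|\le s^2t, \tag{5a}$$
$$b_j\ge y_j(\boldsymbol z)+c_1s\quad\text{for }j\notin S. \tag{5b}$$

5. **Clearing.** Return $\phi_{\rm low}$ and
$$\hat{\boldsymbol x}:=\operatorname*{argmin}_{\boldsymbol x\in\boldsymbol{\mathcal X},\ y_S(\boldsymbol x)=b_S}\ P(\boldsymbol x)+\operatorname{avg}_i\langle\theta_i^t,A_ix_i\rangle. \tag{6}$$
If Step 4 has no candidate, let $\hat{\boldsymbol x}$ be the v-GNE of (1).

---

**Remark 1.** *Problem (6) is strongly convex. It is the v-GNE problem of a game like (1), with personal tariffs and equality constraints. It can therefore be solved iteratively by semi-decentralized methods, such as the preconditioned proximal point method [2].*

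We count as one operation an arithmetic operation or comparison on real numbers, or an evaluation of $r_i$, $f_i$, $\psi$ or, in case (A), $\nabla g_i$. Our main result is the following.

**Theorem 1.** *There is an exponent $c$, depending only on $d,m,k$, with the following property. Let Assumptions 1–3 hold and let $\varepsilon\in(0,1)$. In case (B), assume also that $N\ge(L/\varepsilon)^c$. Then:*

*(i) Steps 1–4 of Algorithm 1 take at most $N(L/\varepsilon)^c$ operations.*

*(ii) For every $(\pi,b)\in\mathcal P$, we have $\hat{\boldsymbol x}\in\mathcal E(\pi,b)$ and*
$$\phi_{\rm low}\le\phi^\star(\pi,b)\le\phi(\hat{\boldsymbol x}).$$

*(iii) For all $(\pi,b)\in\mathcal P$ outside a set of Lebesgue measure at most $\varepsilon$,*
$$\phi(\hat{\boldsymbol x})\le\phi_{\rm low}+\varepsilon .$$

Thus, if $(\pi,b)$ is drawn from $\mathcal P$ with a density bounded by $\rho$, the output is a certified $\varepsilon$-optimal GNE with probability at least $1-\rho\varepsilon$. In case (A) there is no condition on $N$, and we can let $\varepsilon$ vanish.

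**Corollary 1.** *Let Assumptions 1, 2 and 3(A) hold, and let $\hat{\boldsymbol x}^{(n)}$ be the output for $\varepsilon=2^{-n}$. For almost every $(\pi,b)\in\mathcal P$, the distance from $\hat{\boldsymbol x}^{(n)}$ to the solution set of (2) tends to zero.*

**Remark 2.** *If $C\succ0$, Assumption 1(i) holds with $L$ of order $N$ even when the $\ell_i$ are linear. The bound in Theorem 1 is polynomial in $L$. Case (A) therefore covers games with the structure of the example in [1, Sec. IV], with work polynomial in $N$.*

Unless P = NP, no polynomial-time algorithm has a guarantee like (iii) for all parameters.

**Theorem 2.** *It is NP-hard to distinguish $\phi^\star=0$ from $\phi^\star\ge1/8$. This holds for games with $d=m=2$, $C=0$, $A_i=I$, quadratic costs, a linear $\phi$ and rational data, which satisfy Assumptions 1, 2 and 3(A) with an absolute constant $L$.*

### B. Algorithm derivation

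Assumption 1 is in force in all the lemmas. We write $\boldsymbol z(\varsigma,\boldsymbol\theta):=(r_i(\varsigma,\theta_i))_i$, and $\boldsymbol\theta+p:=(\theta_i+p)_i$ for a common price correction $p$.

**Lemma 1.** *(i) Suppose that $\theta_i\ge\pi$ for all $i$, with equality outside $S$. If $\boldsymbol x(\boldsymbol\theta)$ fits $(S,b)$ within $0$, then $\boldsymbol x(\boldsymbol\theta)\in\mathcal E(\pi,b)$.*

*(ii) Each $r_i$ is $L^2$-Lipschitz in each argument, and $\boldsymbol x(\cdot)$ is continuous. For $\boldsymbol z=\boldsymbol z(\varsigma,\boldsymbol\theta)$,*
$$|\boldsymbol x(\boldsymbol\theta+p)-\boldsymbol z|=O\big(\|\sigma(\boldsymbol z)-\varsigma\|+\|p\|\big).$$

Together with Assumption 2, this shows that $\mathcal E(\pi,b)$ is compact, so the minimum in (2) exists.

The personal prices have up to $Nm$ free coordinates, but only a few averages of the resulting decisions matter. We call two profiles *$\delta$-close* if their values of $y$, and their values of $\phi$, are within distance $\delta$.

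**Lemma 2.** *Let $\Lambda\subset[-2L,2L]^m$ be a box and $D:=d+m+k$. With $O(N\delta^{-d-2D})$ operations one can build a catalogue of $O(\delta^{-d-D})$ profiles $\boldsymbol z=\boldsymbol z(\varsigma,\boldsymbol\theta)$, stored with $\varsigma$ and $\boldsymbol\theta\in\Lambda^N$, such that:*

*(i) each entry satisfies $\|\sigma(\boldsymbol z)-\varsigma\|\le\delta$ and is $\delta$-close to $\boldsymbol x(\boldsymbol\theta)$;*

*(ii) for every $\boldsymbol\lambda\in\Lambda^N$, some entry is $\delta$-close to $\boldsymbol x(\boldsymbol\lambda)$.*

The prices in $\mathcal C_S^+$ exceed the tariff by at least $s$ on $S$. They can therefore absorb a common correction of norm $s$ in any direction of $\mathbb R^S$. The next lemma tells when such a correction clears the market exactly. The cost coupling enters its hypothesis only at second order.

**Lemma 3.** *Let $\boldsymbol z=\boldsymbol z(\varsigma,\boldsymbol\theta)$ and $G(\boldsymbol x):=\operatorname{avg}_i[g_i(x_i)+\langle C\varsigma+A_i^\top\theta_i,x_i\rangle]$. Suppose that for every unit vector $u\in\mathbb R^S$ there is $\boldsymbol x'\in\boldsymbol{\mathcal X}$ with*
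$$G(\boldsymbol x')-G(\boldsymbol z)+\tfrac12\|\sigma(\boldsymbol x')-\varsigma\|_C^2+s\langle u,y_S(\boldsymbol x')-b_S\rangle<0. \tag{7}$$
*Then $y_S(\boldsymbol x(\boldsymbol\theta+p))=b_S$ for some $p\in\mathbb R^S$ with $\|p\|<s$.*

We cannot ensure (7) at the capacity $b_S=y_S(\boldsymbol z)$. After changing some personal prices, however, we can ensure it on a truncated cone with this apex.

**Lemma 4.** *Let Assumption 3 hold, with $N\ge1/(s\delta)$ in case (B). There is a constant $c_1\ge1$ such that the following holds whenever $s$ is below a suitable constant. With $O(Ns^{-3m})$ operations and without using $b$, one can accept or reject an entry $\boldsymbol z\in\mathcal C_S^+$ in such a way that:*

*(i) the entry is accepted if it fits $(S,b)$ within $3\delta$ for some $b$ with $(\pi,b)\in\mathcal P$;*

*(ii) an accepted entry receives $v\in\mathbb R^S$, with $\|v\|\le c_1$, and prices $\boldsymbol\theta^t$, $t\in[t_0,t_1]$. Whenever $b$ and $t$ satisfy (5), Problem (6) has a unique solution $\hat{\boldsymbol x}$, which belongs to $\mathcal E(\pi,b)$ and satisfies $\phi(\hat{\boldsymbol x})\le\phi(\boldsymbol z)+c_1s$.*

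Theorem 1 follows from two measure estimates. By monotonicity, demanding the price margin $s$ rarely costs much. By the cone property, few capacities are close to an apex without lying in a cone of comparable value.

## IV. Illustrative example

Take $d=m=2$, $C=0$, $A_i=I$, $\mathcal X_i=[0,2]^2$ and $\pi=0$. An agent of *type 1* and *size* $a\in(0,1]$ has the cost
$$\ell(\xi)=\tfrac12(5\xi_1^2+4\xi_1\xi_2+\xi_2^2)-a(5\xi_1+\xi_2).$$
*Type 2* is obtained by exchanging the two coordinates.

Let $\xi$ be the response of a type 1 agent to a price $\lambda\ge0$. If $\xi_2>0$, then $\partial_2\ell(\xi)\le0$, that is, $2\xi_1+\xi_2\le a$. If $\xi_2=0$, the same argument in the first coordinate gives $\xi_1\le a$. We obtain two facts, which have mirror images for type 2.

- **(E1)** We have $\xi_1+\xi_2\le a$, with equality only at $(a,0)$ and $(0,a)$. These are the responses to $\lambda=0$ and $\lambda=(3a,0)$, respectively.
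- **(E2)** If $\lambda_1=0$, then $\xi=(a,0)$. Indeed, in this case $\partial_1\ell(\xi)=5\xi_1+2\xi_2-5a\ge0$, and (E1) applies.

Consider one agent of each type, both of size 1, and total capacity $2b=(1,1)$. By (E2), both constraints are active at every GNE. By (E1), there are exactly two GNEs. One is the v-GNE $x_1=(1,0)$, $x_2=(0,1)$. The other is $x_1=(0,1)$, $x_2=(1,0)$, where each agent holds the resource that the other prefers.

Now raise the total capacity to $(1+\eta,1+\eta)$. By (E1) some constraint is slack, and applying (E2) to each agent in turn leaves the v-GNE as the only equilibrium. The second profile is still feasible, and no agent can gain more than $3\eta$ by leaving it. Yet each agent is at distance $\sqrt2$ from its equilibrium decision. A search among approximate equilibria can thus be wrong by a fixed amount at any accuracy.

If instead the total capacity is lowered slightly to $(1-\eta_1,1-\eta_2)$, the second equilibrium survives as $x_1=(0,1-\eta_2)$, $x_2=(1-\eta_1,0)$. This persistence on a cone is the phenomenon captured by Lemma 4.

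## V. Conclusion

Under Assumptions 1–3, and for large populations in case (B), selection need not be confined to variational equilibria. For most tariffs and capacities, an exact and nearly optimal GNE can be found with work linear in the number of agents and one convex computation, although the worst case is NP-hard. The exponent $c$ is large and grows with the dimensions, so Theorem 1 establishes tractability rather than practical efficiency. Smaller exponents, the removal of Assumption 3, and merely monotone games remain open.

## Appendix

### A. Proof of Lemma 1

(i) Let $\boldsymbol x=\boldsymbol x(\boldsymbol\theta)$. The function $J_i(\cdot,\boldsymbol x_{-i})$ is convex, and its subdifferential at $x_i$ is $\partial g_i(x_i)+C\sigma(\boldsymbol x)+A_i^\top\pi$. Since $x_i=r_i(\sigma(\boldsymbol x),\theta_i)$, the point $x_i$ minimizes $J_i(\cdot,\boldsymbol x_{-i})+\langle\theta_i-\pi,A_i\,\cdot\rangle$ over $\mathcal X_i$. A feasible deviation $\xi$ satisfies $(A_i\xi)_S\le(A_ix_i)_S$. It does not increase the second term, so it cannot decrease the first.

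(ii) For $\xi=r_i(\varsigma,\lambda)$ and $\xi'=r_i(\varsigma',\lambda')$, strong convexity gives
$$\tfrac1L\|\xi-\xi'\|^2\le-\langle C(\varsigma-\varsigma')+A_i^\top(\lambda-\lambda'),\xi-\xi'\rangle,$$
which proves the Lipschitz bound. Apply this inequality to the components of $\boldsymbol x=\boldsymbol x(\boldsymbol\theta)$ and $\boldsymbol z$, and average. Using $C\succeq0$,
$$\begin{aligned}\tfrac1L|\boldsymbol x-\boldsymbol z|^2&\le-\langle C(\sigma(\boldsymbol x)-\varsigma),\sigma(\boldsymbol x)-\sigma(\boldsymbol z)\rangle\\&\le-\langle C(\sigma(\boldsymbol z)-\varsigma),\sigma(\boldsymbol x)-\sigma(\boldsymbol z)\rangle\le L\|\sigma(\boldsymbol z)-\varsigma\|\,|\boldsymbol x-\boldsymbol z|.\end{aligned}$$
This is the estimate for $p=0$. The general case follows by applying it to $\boldsymbol\theta+p$ and using the Lipschitz bound. Applying it to prices near $\boldsymbol\theta$, with $\varsigma=\sigma(\boldsymbol x(\boldsymbol\theta))$, gives continuity. ■

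### B. Proof of Lemma 2

If $\Lambda$ is empty, so is the catalogue. Otherwise, let $\eta$ be $\delta$ divided by a sufficiently large constant. Set $H_i(\xi):=(\xi,A_i\xi,f_i(\xi))\in\mathbb R^D$. These maps are bounded by $O(1)$ and are $O(1)$-Lipschitz.

Repeat the following for each $\varsigma$ in an $\eta$-net of the ball of radius $L$. Each agent lists $H_i(r_i(\varsigma,\lambda))$ for $\lambda$ in an $\eta$-net of $\Lambda$. Place the agents at the leaves of a binary tree with $\lceil N/2^h\rceil$ nodes at height $h$. Each node stores a list of price assignments to the agents below it, together with the corresponding mean of their $H_i$. At height $h\ge1$, form all combinations of the children's entries, and keep one for each occupied cube of a grid of side $\eta/h^2$ in $\mathbb R^D$.

The mean at a node is a convex combination of the means at its children. By induction, every assignment of net prices is therefore represented at the root with an error of at most $\sqrt D\,\eta\sum_hh^{-2}=O(\eta)$. Lists at height $h\geq 1$ have $O((h^2/\eta)^D)$ entries. If assignments are stored by pointers, the work is
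$$O\Big(N\eta^{-2D}\sum_{h\ge1}2^{-h}h^{4D}\Big)=O(N\eta^{-2D}).$$
Locating a vector in its cube takes $O(\log(h/\eta))$ comparisons, and this factor can be avoided. It suffices to store each mean rounded to its grid, which adds $O(\eta/h^2)$ to the error, and to tabulate the rounded convex combinations one coordinate at a time.

At the root, thin the list once more with cubes of side $\eta$. Retain the entries with $\|\sigma(\boldsymbol z)-\varsigma\|\le c'\eta$, where the constant $c'$ is specified next.

Given $\boldsymbol\lambda\in\Lambda^N$, round $\sigma(\boldsymbol x(\boldsymbol\lambda))$ and all $\lambda_i$ to the nets. Each response moves by $O(\eta)$. Hence some root entry has a mean of $H_i$ within $O(\eta)$ of that of $\boldsymbol x(\boldsymbol\lambda)$. In particular $\|\sigma(\boldsymbol z)-\varsigma\|=O(\eta)$, and we take $c'$ large enough to retain this entry. Both claims now follow from Lemma 1(ii) and the choice of $\eta$. ■

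### C. Proof of Lemma 3

For $p\in\mathbb R^S$, let
$$W(p):=\min_{\boldsymbol x\in\boldsymbol{\mathcal X}}\ G(\boldsymbol x)+\tfrac12\|\sigma(\boldsymbol x)-\varsigma\|_C^2+\langle p,y_S(\boldsymbol x)-b_S\rangle .$$
Up to terms independent of $\boldsymbol x$, the objective is that of (3) for the prices $\boldsymbol\theta+p$. Its minimizer is unique, so Danskin's theorem gives $\nabla W(p)=y_S(\boldsymbol x(\boldsymbol\theta+p))-b_S$.

Since $\boldsymbol z$ minimizes $G$, we have $W(0)\ge G(\boldsymbol z)$. By (7), $W(su)<G(\boldsymbol z)$ for every unit vector $u$. Hence $W$ attains its maximum over the ball of radius $s$ at an interior point, where its gradient vanishes. ■

### D. Proof of Lemma 4

Let $\boldsymbol z=\boldsymbol z(\varsigma,\boldsymbol\theta)$ be the entry and let $t\in[t_0,t_1]$, so that $\delta\le t\le s^4$. We construct $v=O(1)$ and $\boldsymbol\theta^t$ with three properties:

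- **(P1)** $\theta_i^t\ge\pi+s\mathbf 1_S$ for all $i$, with equality outside $S$;
- **(P2)** $\boldsymbol z^t:=\boldsymbol z(\varsigma,\boldsymbol\theta^t)$ satisfies $|\boldsymbol z^t-\boldsymbol z|=O(t)$;
- **(P3)** under (5a), the hypothesis of Lemma 3 holds for $\boldsymbol\theta^t$ and $\boldsymbol z^t$.

These imply (ii). Indeed, Lemma 3 yields $p$ with $\|p\|<s$ such that $\boldsymbol x(\boldsymbol\theta^t+p)$ is feasible for (6). This profile minimizes the Lagrangian, so it is the unique solution $\hat{\boldsymbol x}$. By (P2) and Lemma 1(ii), $|\hat{\boldsymbol x}-\boldsymbol z|=O(s)$. For a suitable constant $c_1$, we obtain $\phi(\hat{\boldsymbol x})\le\phi(\boldsymbol z)+c_1s$ and, by (5b), $y_j(\hat{\boldsymbol x})\le b_j$ outside $S$. By (P1) and Lemma 1(i), $\hat{\boldsymbol x}$ is a GNE.

If $S=\varnothing$, accept the entry with $v=0$ and $\boldsymbol\theta^t=\boldsymbol\theta$. Assume from now on that $S\ne\varnothing$.

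**Case (A).** Accept the entry if
$$w_j:=y_j(\boldsymbol z)-\operatorname{avg}_i\underline x_{ij}\ge\tfrac1{2L}\qquad\text{for all }j\in S.$$
Claim (i) holds because $3\delta\le1/(2L)$.

Set $v:=-\mathbf 1_S$. For $j\in S$ and $z_{ij}>\underline x_{ij}$, put
$$\theta^t_{ij}:=-\partial_jg_i(z_i)-(C\varsigma)_j,$$
and leave all other prices unchanged. Optimality of $z_i$ gives $\theta_{ij}^t\ge\theta_{ij}$, which proves (P1). By the product structure of $\mathcal X_i$, the point $z_i$ remains optimal. Thus $\boldsymbol z^t=\boldsymbol z$, which proves (P2).

Given a unit vector $u\in\mathbb R^S$, let $e:=y_S(\boldsymbol z)-b_S+\frac t2u$. By (5a), $0\le e_j\le2t$ for $j\in S$. Define $\boldsymbol x'$ by changing only the coordinates in $S$:
$$x'_{ij}:=z_{ij}-\frac{e_j}{w_j}\,(z_{ij}-\underline x_{ij}).$$
Since $e_j/w_j\le4Lt\le1$, we have $\boldsymbol x'\in\boldsymbol{\mathcal X}$ and $\|x_i'-z_i\|=O(t)$. Moreover, $y_S(\boldsymbol x')=b_S-\frac t2u$. With the prices $\boldsymbol\theta^t$, the partial derivatives of $G$ at $\boldsymbol z$ vanish in every coordinate that has moved. Smoothness gives $G(\boldsymbol x')-G(\boldsymbol z)=O(t^2)$. The left side of (7) is therefore $O(t^2)-st/2<0$, which proves (P3).

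**Case (B).** We move a few agents to prices at which they are sensitive to a common correction.

*Sensitive agents.* Define the constant $\kappa$ by $3\kappa=[2L(2\sqrt mL+1)]^{-1}$. Let $\mathcal U$ be a $\kappa/L^2$-net of the unit sphere of $\mathbb R^S$, with $O(1)$ points. Let $\mathcal M$ be a $\kappa s/(2L^2)$-net of $\Lambda_S(\pi)+s\mathbf 1_S$, with $O(s^{-m})$ points. Call agent $i$ *sensitive* to $u\in\mathcal U$ at $\mu\in\mathcal M$ if
$$\|r_i(\varsigma,\mu+su)-r_i(\varsigma,\mu)\|\ge2\kappa s. \tag{8}$$

Suppose that the hypothesis of (i) holds. Then $\boldsymbol x(\boldsymbol\theta)$ fits $(S,b)$ within $4\delta\le1/L$, so Assumption 3(B) applies. Fix $u\in\mathcal U$ and one of the agents that the assumption provides. Order its two prices so that $\lambda'-\lambda$ is a positive multiple of $u$.

Replace $\sigma(\boldsymbol x(\boldsymbol\theta))$ by $\varsigma$, shift the segment $[\lambda,\lambda']$ by $s\mathbf 1_S$, and extend its length to the next multiple of $s$. The responses at its endpoints change by $O(s)$, so they still differ by at least $1/(2L)$. The segment consists of at most $(2\sqrt mL+1)/s$ steps of length $s$, each starting in $\Lambda_S(\pi)+s\mathbf 1_S$. Along one of them, the response changes by at least $3\kappa s$. Rounding its starting point to $\mathcal M$ gives (8). Thus at least $N/L$ agents are sensitive to each $u\in\mathcal U$.

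*Acceptance rule.* Process the vectors $u\in\mathcal U$ in turn. For each agent that is sensitive to $u$ and not yet chosen, fix a price $\mu_i$ satisfying (8) and set
$$\Delta_i:=\big(A_i(r_i(\varsigma,\mu_i)-z_i)\big)_S.$$
Sort these vectors into $O(s^{-3m})$ cubes of diameter $s^3$. Choose a group of $\lceil t_1N\rceil$ agents from a single cube, and let $v_u$ be one of their vectors $\Delta_i$. Accept the entry if all groups can be formed, and set $v:=\sum_{u\in\mathcal U}v_u=O(1)$.

We have $t_1N\ge1$, so the groups contain $O(t_1N)$ agents in total. Under the hypothesis of (i), at least $N/(2L)$ sensitive agents thus remain at every stage. Some cube contains at least a constant multiple of $Ns^{3m}$ of them. For small $s$ this exceeds $\lceil Ns^{3m+1}\rceil$, which proves (i).

*The prices.* Obtain $\boldsymbol\theta^t$ by switching the first $\lceil tN\rceil$ members of each group to their prices $\mu_i$. Property (P1) is immediate. Since $tN\ge s^{-3}$, a fraction $O(t)$ of the agents is switched, which gives (P2). Furthermore,
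$$\|y_S(\boldsymbol z^t)-y_S(\boldsymbol z)-tv\|=O(ts^3+1/N)\le s^2t.$$
Under (5a), it follows that
$$\|y_S(\boldsymbol z^t)-b_S\|\le2s^2t. \tag{9}$$

Given a unit vector $u'\in\mathbb R^S$, choose $u\in\mathcal U$ within $\kappa/L^2$ of it. Let $\boldsymbol x'$ agree with $\boldsymbol z^t$, except that the switched members of the group of $u$ play $r_i(\varsigma,\mu_i+su')$. By (8) and Lemma 1(ii), each of them moves by at least $\kappa s$. By strong convexity, each lowers its objective at the price $\mu_i+su'$ by at least $\kappa^2s^2/(2L)$. Averaging gives
$$G(\boldsymbol x')-G(\boldsymbol z^t)+s\langle u',y_S(\boldsymbol x')-y_S(\boldsymbol z^t)\rangle\le-\frac{\kappa^2s^2t}{2L}.$$
Also, $\|\sigma(\boldsymbol x')-\varsigma\|=O(t)$. By (9), the left side of (7) is at most
$$-\frac{\kappa^2s^2t}{2L}+2s^3t+O(t^2).$$
This is negative because $t\le s^4$ and $s$ is small, which proves (P3). ■

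### E. Proof of Theorem 1 and Corollary 1

By (4), $1/(s\delta)$ is at most a power of $L/\varepsilon$ whose exponent depends only on $d,m,k$. Hence Lemma 4 applies for a suitable $c$. Claim (i) follows from Lemmas 2 and 4, since (5a) is a quadratic inequality in $t$.

The output is a GNE by Lemma 4, or because it is the v-GNE. By Assumption 2 and Lemma 2(ii), an optimal GNE with active set $S$ is $\delta$-close to an entry of $\mathcal C_S$. Therefore $\phi_{\rm low}\le\phi^\star$, which proves (ii).

For (iii), we remove two sets from the ball of radius $L$ in $\mathbb R^{2m}$. We build all nets from regular grids and break ties by a fixed rule, so that these sets are Borel.

*First exceptional set.* For arbitrary $(\pi,b)\in\mathbb R^{2m}$, let $U_S(\pi,b)$ be the minimum of $\phi(\boldsymbol x(\boldsymbol\lambda))$ over all $\boldsymbol\lambda\in\Lambda_S(\pi)^N$ such that $\boldsymbol x(\boldsymbol\lambda)$ fits $(S,b)$ within $2\delta$. If there is no such $\boldsymbol\lambda$, set $U_S:=L+1$. This function is lower semicontinuous and takes values in $[-L,L+1]$.

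Moving in the direction $e_S:=(\mathbf 1_S,-2c_1\mathbf 1_{S^c})$ shrinks the feasible set, so $U_S$ is nondecreasing along $e_S$. On each line with this direction, the integral of $U_S(\cdot+se_S)-U_S(\cdot)$ is at most $(2L+1)s\|e_S\|$. By Markov's inequality and Fubini's theorem,
$$U_S\big((\pi,b)+se_S\big)\le U_S(\pi,b)+\varepsilon/4\qquad\text{for all }S \tag{10}$$
holds outside a set of measure $O(s/\varepsilon)$.

*Second exceptional set.* Fix $S\ne\varnothing$, $\pi$, $b_{S^c}$ and a level $\gamma\in\frac\varepsilon4\mathbb Z$ with $|\gamma|\le L+1$. Call $\boldsymbol z\in\mathcal C_S^+$ *eligible* if it is accepted, satisfies (5b), and has $\phi(\boldsymbol z)\le\gamma$. Let $B$ be the set of those $b_S$ that are within $3\delta$ of $y_S(\boldsymbol z)$ for some eligible entry, but satisfy (5a) for no eligible entry and no $t\in[t_0,t_1]$.

Choose $O(s^{-2m})$ nonzero vectors $w\in\mathbb R^S$ of norm $O(1)$ such that every vector of norm at most $c_1$ is within $s^2/2$ of one of them. Let $B_w$ consist of the points of $B$ for which the nearby eligible entry can be chosen with $\|v-w\|\le s^2/2$. These sets cover $B$.

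If $\beta\in B_w$ and $t\in[t_0,t_1]$, then
$$\|\beta+tw-y_S(\boldsymbol z)-tv\|\le3\delta+s^2t/2\le s^2t,$$
so $\beta+tw\notin B$. Consequently, on any segment parallel to $w$ of length $t_1\|w\|$, the set $B_w$ has diameter at most $t_0\|w\|$. As $B_w$ lies in a ball of radius $O(1)$, it meets each line parallel to $w$ in length $O(t_0/t_1)$.

Thus $B$ has measure $O(s^{-2m}t_0/t_1)=O(s)$, by (4). Integrating over $\pi$ and $b_{S^c}$, and summing over $S$ and the $O(1/\varepsilon)$ levels, gives a second exceptional set of measure $O(s/\varepsilon)$. For $c_2$ large, the two sets together have measure at most $\varepsilon$.

*Outside the exceptional sets.* Let $(\pi,b)\in\mathcal P$ avoid both sets, and let $S$ attain the minimum in Step 2. By Lemma 2(i),
$$U_S(\pi,b)\le\min\{L,\ \phi_{\rm low}+2\delta\}.$$
By (10), the shifted value is less than $L+1$, so it is attained by some prices in $\Lambda_S(\pi+s\mathbf 1_S)^N$. Lemma 2(ii) then gives an entry $\boldsymbol z\in\mathcal C_S^+$ that fits $(S,b-2c_1s\mathbf 1_{S^c})$ within $3\delta$ and satisfies
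$$\phi(\boldsymbol z)\le\phi_{\rm low}+3\delta+\varepsilon/4.$$
This entry is accepted by Lemma 4(i), and it satisfies (5b) because $3\delta\le c_1s$.

Let $\gamma$ be the smallest level with $\gamma\ge\phi(\boldsymbol z)$. Since $(\pi,b)$ avoids the second exceptional set, some accepted entry of value at most $\gamma$ satisfies (5). If $S=\varnothing$, then $\boldsymbol z$ itself does. By Step 4 and Lemma 4(ii),
$$\phi(\hat{\boldsymbol x})\le\gamma+c_1s\le\phi_{\rm low}+\varepsilon/2+3\delta+c_1s\le\phi_{\rm low}+\varepsilon .$$
This proves (iii).

Finally, the measures $2^{-n}$ are summable. By the Borel–Cantelli lemma, $\phi(\hat{\boldsymbol x}^{(n)})\to\phi^\star(\pi,b)$ for almost every $(\pi,b)\in\mathcal P$. Corollary 1 follows because $\mathcal E(\pi,b)$ is compact and $\phi$ is continuous. ■

### F. Proof of Theorem 2

Given an even number $n$ of positive integers with even sum $K$, it is NP-complete to decide whether $n/2$ of them sum to $K/2$ [21, Problem SP12]. Add $K$ to each integer, and call the results $q_1,\dots,q_n$. The answer is yes if and only if some subset of the $q_i$ sums to the integer $T:=(n+1)K/2$.

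Use the agents of Section IV, with $N=2n$. Take $n$ agents of type 1 with sizes $q_i/(2K)$, and $n$ agents of type 2 with the common size
$$a:=1-\frac1{2K(n+1)}.$$
Set $\pi=0$ and
$$Nb=\Big(\frac T{2K}+na,\ \frac T{2K}\Big),\qquad\phi(\boldsymbol x)=\frac1N\sum_{i\text{ of type 2}}x_{i,2}.$$
Then $b\ge\frac18\mathbf 1$, and $N(b_1+b_2)$ is the sum of all sizes. Assumptions 1, 2 and 3(A) hold with an absolute constant $L$. For Assumption 2, take $\theta_{ij}=\max\{0,-\partial_j\ell_i(x_i)\}\le5$ on the active set.

Suppose that a subset sums to $T$. Let its members use resource 2 and all other agents use resource 1, each in an amount equal to its size. Both constraints are active. By (E1) and Lemma 1(i), this is a GNE, and so $\phi^\star=0$.

Suppose that no subset sums to $T$, and consider any GNE. If both constraints were active, (E1) would force every agent to use its full size on a single resource. Counting the use of resource 2 would give
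$$\sum_{i\in I}q_i+j\Big(2K-\frac1{n+1}\Big)=T$$
for some subset $I$ and some $0\le j\le n$. Integrality forces $j=0$, a contradiction. Hence some constraint is slack.

If resource 2 is slack, (E2) shows that all type 2 agents play $(0,a)$, so $\phi=a/2\ge1/8$. Otherwise resource 1 is slack and resource 2 is saturated. By (E2), no type 1 agent uses resource 2, so $\phi=b_2\ge1/8$. ■
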